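# Near-Maximal Probabilistic Controlled Invariant Sets for Linear MDPs from a Single Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning the maximal probabilistic controlled invariant set (PCIS) of an unknown linear MDP. Hashimoto et al. showed how to under-approximate the $N$-step safety operator at one prescribed set, using $N$ independent datasets. A set found by iterating their operator must be certified on further data, and nothing is guaranteed about its size. We give an algorithm that uses one adaptively collected dataset for all stages and all iterations. With prescribed confidence, its output is an $(N,\epsilon)$-PCIS and contains the maximal $(N,\epsilon-\gamma)$-PCIS, where $\gamma=\widetilde O(N\sqrt d\,\bar\sigma)$. Here $d$ is the feature dimension, and $\bar\sigma$ bounds the least-squares uncertainty on the latter set. We prove that this margin is minimax optimal up to logarithmic factors. The algorithm runs in polynomial time and needs neither a lattice nor Lipschitz features. Its main ingredient is a dyadic schedule of confidence penalties, under which every iterate is an intersection of logarithmically many simple sets. The guarantees extend to arbitrarily many online shield updates.

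## I. Introduction

A reinforcement learning (RL) agent that acts on a physical system has to avoid failures while it is still learning. One way to protect it is a shield, which overrides proposed actions that are too risky. For stochastic dynamics, a shield can be based on a *probabilistic controlled invariant set* (PCIS) [2]. This is a set in which the state can be kept for $N$ steps with probability at least $1-\epsilon$. The set should be as large as possible, since it limits where the agent may go.

When the model is known, the maximal PCIS is obtained by iterating a safety operator. Hashimoto et al. [1] studied this iteration for unknown linear Markov decision processes (MDPs). Their main theorem [1, Theorem 1] states that a penalized least-squares recursion under-approximates the operator with high confidence. The theorem has three limitations.

1. It needs an independent dataset for each of the $N$ stages.
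2. It applies to a reference set fixed in advance, so it does not cover the iteration. Each candidate PCIS has to pass a test on fresh data.
3. It is one-sided. It does not exclude an empty output, or the rejection of every candidate.

In addition, continuous state spaces are handled in [1] by a lattice, whose size is exponential in the state dimension.

This paper removes these limitations. The main difficulty is the second one. Each iteration intersects the current set with a new set described by $d$ estimated coefficients. After $m$ iterations, a direct union bound therefore requires a confidence multiplier of order $\sqrt{dm}$. With $T$ transitions the evident bound on $m$ is $T+1$, which makes this estimate useless. If the estimated operator were monotone, each new constraint would imply all earlier ones. But regression weights can be negative, so monotonicity can fail.

We show that monotonicity does hold *between different penalty levels*: a later constraint with a larger penalty implies every earlier constraint with a smaller one. We then use the levels $0,1,0,2,0,1,0,3,\ldots$. Under this schedule, both the largest level and the number of constraints that must be retained are $O(\log T)$.

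**Table I. Comparison with the closest result.**

| | Hashimoto et al. [1] | This paper |
|---|---|---|
| Data for one operator evaluation | $N$ independent datasets | One adaptive dataset |
| Certification of the fixed point | Fresh data at each update | No further data |
| Size of the output | No guarantee | Contains the maximal $(N,\epsilon-\gamma)$-PCIS |
| Optimality | Not addressed | $\gamma$ is minimax up to logarithms |
| Continuous states | Lattice and Lipschitz features | Measurable features, polynomial time |

**Related work.** Probabilistic invariance from data has also been studied with Gaussian process models [3] and with barrier functions and sampled disturbances [4]. Robust shields for learned MDPs are constructed in [5]. Matching sample bounds for tabular chance-constrained MDPs are given in [6], under bounded successor support and with a planning oracle. These works do not treat the maximal PCIS of a linear MDP.

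For one fixed reference set, the recursion of [1] is a form of pessimistic value iteration [7]. The covering argument of [7], [8] permits dependent stages, with a multiplier $\widetilde O(d)$ for values in $[0,1]$. Xiong et al. [9] reduce this to $\widetilde O(\sqrt d)$ for sufficiently many independent trajectories with a well-conditioned feature covariance. Their argument needs the estimated value to be uniformly close to a deterministic function, which generally fails for the indicator of a learned set. None of these analyses covers an outer iteration over sets.

Several of our tools have precedents. Short descriptions are a standard way to justify data reuse [10], and our schedule follows the binary-counter pattern of Bentley and Saxe [11]. Randomized surrogates for the least-squares uncertainty appear in [12]. The factor $\sqrt d$ caused by adaptive covariates was established for Gaussian regression in [13], [14], and our first lower bound is a Bernoulli version of that phenomenon. Shields that track a risk budget appear in [15].

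The contributions are as follows.

- We prove a two-sided operator guarantee from one adaptive dataset, uniformly over a class of data-dependent reference sets (Theorem 1).
- We compute, in polynomial time, a fixed point that is a PCIS and is nearly maximal (Theorem 2, the main result).
- We prove matching lower bounds for adaptive data and for inputs fixed in advance (Theorem 3).

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|y\|_A=(y^\top Ay)^{1/2}$. The indicator of $\Omega$ is $1_\Omega$, and $\operatorname{sat}(a)=\min\{1,\max\{0,a\}\}$. State-action pairs are written $z=(x,u)$. All sets, functions and policies are Borel. The symbol $\widetilde O$ hides logarithmic factors.

## II. Problem Setup

The MDP has state space $\mathcal X\subseteq\mathbb R^n$, a finite action set $\mathcal U$, an unknown kernel $\mathbb P$, and a known safety set $\mathcal X_S\subseteq\mathcal X$. We write $\mathbb Pf(z)=\int f(x')\,\mathbb P(dx'\mid z)$.

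**Assumption 1 (Linear MDP).** We have $\mathbb P(\cdot\mid z)=\sum_{i=1}^d\phi^{(i)}(z)\nu_i(\cdot)$. The feature map $\phi=(\phi^{(1)},\dots,\phi^{(d)})$ is known and satisfies $\|\phi(z)\|\le1$. The signed measures $\nu_i$ are unknown and have total variation norm at most $1$.

This is the model of [1] without its Lipschitz condition. For $f:\mathcal X\to[0,1]$, the vector $\theta_f=(\int f\,d\nu_i)_{i\le d}$ satisfies
$$
\mathbb Pf(z)=\theta_f^\top\phi(z),\qquad \|\theta_f\|\le\sqrt d. \tag{1}
$$

For a deterministic Markov policy $\Pi=(\mu_0,\dots,\mu_{N-1})$, let $p^\Omega_\Pi(x)$ be the probability that $x_0,\dots,x_N\in\Omega$ when $x_0=x$. For $\epsilon\in(0,1)$, the safety operator is
$$
\mathcal Q^N_\epsilon(\Omega)=\{x\in\Omega:\ p^\Omega_\Pi(x)\ge1-\epsilon\text{ for some }\Pi\}.
$$

**Definition 1 (PCIS [2]).** A set $\Omega\subseteq\mathcal X_S$ is an $(N,\epsilon)$-PCIS if $\mathcal Q^N_\epsilon(\Omega)=\Omega$.

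The maximal $(N,\epsilon)$-PCIS, denoted by $\mathcal X^*_\epsilon$, is the intersection of the iterates of $\mathcal Q^N_\epsilon$ started at $\mathcal X_S$. It contains every PCIS by monotonicity. It is itself a PCIS by bounded convergence in the dynamic-programming recursion, since $\mathcal U$ is finite.

**Assumption 2 (Adaptive data).** The data are $(z_t,x_t^+)_{t=1}^T$, with $T\ge1$. For some filtration $(\mathcal G_t)$, the input $z_t$ is $\mathcal G_{t-1}$-measurable. The successor $x_t^+$ is $\mathcal G_t$-measurable and has conditional law $\mathbb P(\cdot\mid z_t)$ given $\mathcal G_{t-1}$.

This covers a single trajectory, episodes with resets, and the full history of a shielded learner. Transitions that leave $\mathcal X_S$ are kept in the data. Put
$$
\phi_t=\phi(z_t),\qquad V=I_d+\sum_{t=1}^T\phi_t\phi_t^\top,\qquad \sigma(z)=\|\phi(z)\|_{V^{-1}} .
$$
The uncertainty that a policy accumulates before leaving $\Omega$ is
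$$
w^\Omega_\Pi(x)=\mathbb E\Big[\sum_{j=0}^{N-1}1\{x_0,\dots,x_j\in\Omega\}\,\sigma(x_j,u_j)\ \Big|\ x_0=x\Big],
$$
where the expectation is over a new trajectory, with the data held fixed.

**Problem 1.** Given the data and a confidence level $\eta\in(0,1)$, compute a set $\widehat\Omega$ and a policy $\widehat\Pi$ such that, with probability at least $\eta$,
$$
p^{\widehat\Omega}_{\widehat\Pi}(x)\ge1-\epsilon\quad\text{for all }x\in\widehat\Omega, \tag{2}
$$
and, for a margin $\gamma$ that is as small as possible,
$$
\mathcal X^*_{\epsilon-\gamma}\subseteq\widehat\Omega\subseteq\mathcal X^*_\epsilon. \tag{3}
$$

## III. Main Results

### A. A two-sided operator guarantee from one dataset

Set $\delta=1-\eta$ and
$$
\Lambda=\ln\frac{12dT|\mathcal U|}{\delta},\qquad L=\lceil24\Lambda\rceil,\qquad J=\lfloor\log_2(T+1)\rfloor+1,
$$
$$
\beta=7\sqrt d\,\Lambda,\qquad b=6J\beta .
$$
Then $\Lambda>2$, $L\le25\Lambda$ and $J+1\le\log_2(8T)\le1.5\Lambda$. In particular, $b\le63\sqrt d\,\Lambda^2$.

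We store coefficients to finite precision. Let $\rho=1/(8dT)$ and $\Gamma=\rho\mathbb Z\cap[-dT,dT]$, and let $\operatorname{rd}$ round each entry toward zero to a multiple of $\rho$. Note that
$$
\ln|\Gamma|\le2\Lambda,\qquad \rho\sqrt{d(T+1)}\le0.18. \tag{4}
$$
For $f:\mathcal X\to[0,1]$, define
$$
\hat\theta(f)=\operatorname{rd}\Big(V^{-1}\sum_{t}\phi_tf(x_t^+)\Big).
$$
The unrounded vector has norm at most $T$, so $\hat\theta(f)\in\Gamma^d$.

The function $\sigma$ has order $d^2$ data-dependent parameters. We replace it by a comparable function that, at most states, is described by $Ld$ parameters. Choose a $d\times d$ matrix $R$ with $R^\top R=V^{-1}$, for example by Cholesky factorization. Draw $G$ uniformly from $\{-1,1\}^{L\times d}$, independently of the data, and set
$$
H=\operatorname{rd}(GR),\qquad s_H(z)=\frac{2}{\sqrt L}\|H\phi(z)\|,\qquad s=\min\{3\sigma,\max\{\sigma,s_H\}\}.
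$$
The rows of $GR$ have norm at most $\sqrt d$, so $H\in\Gamma^{L\times d}$. By construction, $\sigma\le s\le3\sigma$ everywhere.

For $\Omega\subseteq\mathcal X_S$ and a *level* $k\in\{0,\dots,J-1\}$, start from $\tilde p_N=1_\Omega$. For $j=N-1,\dots,0$, compute
$$
\begin{aligned}
\ell_j(z)&=\hat\theta(\tilde p_{j+1})^\top\phi(z)-(2k+1)\beta s(z),\\
\tilde p_j(x)&=1_\Omega(x)\max_{u}\operatorname{sat}(\ell_j(x,u)).
\end{aligned} \tag{5}
$$
This is the recursion of [1], with rounding, a different penalty, and the same data at every stage. Its *greedy policy* maximizes $\ell_j(x,\cdot)$ at stage $j$, with ties broken in a fixed order. Define
$$
C_k(\Omega)=\{x\in\mathcal X:\max_u\ell_0(x,u)\ge1-\epsilon\},\qquad \widetilde{\mathcal Q}_k(\Omega)=\Omega\cap C_k(\Omega).
$$
Equivalently, $\widetilde{\mathcal Q}_k(\Omega)=\{x:\tilde p_0(x)\ge1-\epsilon\}$.

For $\theta\in\Gamma^d$ and a level $k$, put
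$$
g_{\theta,k}(x)=\max_u\{\theta^\top\phi(x,u)-(2k+1)\beta s(x,u)\}.
$$
We call $\{x:g_{\theta,k}(x)\ge1-\epsilon\}$ a *cut*. Every set $C_k(\Omega)$ is a cut. Let $\mathcal O$ consist of the intersections of $\mathcal X_S$ with at most $J$ cuts, including $\mathcal X_S$ itself. Let $\mathcal F$ consist of all functions $1_\Omega$ and $1_\Omega\operatorname{sat}(g_{\theta,k})$ with $\Omega\in\mathcal O$.

**Lemma 1 (Uniform regression error).** Under Assumptions 1 and 2, there is an event $\mathcal E$ of probability at least $\eta$ on which
$$
|\hat\theta(f)^\top\phi(z)-\mathbb Pf(z)|\le\beta\sigma(z)\qquad\text{for all }f\in\mathcal F\text{ and all }z.
$$

*Proof.* Write $S(f)=\sum_t\phi_t\,(f(x_t^+)-\mathbb Pf(z_t))$. We use two published inequalities.

First, for deterministic $f:\mathcal X\to[0,1]$, the scalar errors in $S(f)$ are conditionally centered and $\frac12$-sub-Gaussian. By [16, Theorem 1], with probability at least $1-\delta'$,
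$$
\|S(f)\|_{V^{-1}}^2\le\tfrac14\ln\det V+\tfrac12\ln(1/\delta'). \tag{6}
$$
Second, the random-sign tail bound of [17], with distortion $\frac12$, gives for each fixed $y\in\mathbb R^d$
$$
\Pr\big(\tfrac12\|y\|^2\le L^{-1}\|Gy\|^2\le\tfrac32\|y\|^2\big)\ge1-2e^{-L/24}. \tag{7}
$$

*Step 1: a deterministic class.* For $H'\in\Gamma^{L\times d}$, form $\mathcal F$ with $s_{H'}$ in place of $s$. Let $\mathcal F'$ be the union of these classes over all $H'$. It does not depend on the data. A member is specified by $H'$ and $J+1$ slots, each empty or holding a pair $(\theta,k)$. Hence
$$
\ln|\mathcal F'|\le Ld\ln|\Gamma|+(J+1)\ln(1+J|\Gamma|^d)\le50d\Lambda^2+4.5d\Lambda^2\le55d\Lambda^2 .
$$
Apply (6) with $\delta'=\delta/(2|\mathcal F'|)$, and use $\ln\det V\le d\Lambda$. With probability at least $1-\delta/2$,
$$
\|S(f')\|_{V^{-1}}^2\le28d\Lambda^2\qquad\text{for all }f'\in\mathcal F'. \tag{8}
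$$

*Step 2: exceptional states.* Let $B=\{x:s(x,u)\ne s_H(x,u)\text{ for some }u\}$. Condition on the data and fix $z$. On the event in (7) with $y=R\phi(z)$,
$$
\sqrt2\,\sigma(z)\le 2L^{-1/2}\|GR\phi(z)\|\le\sqrt6\,\sigma(z).
$$
Since $V\preceq(T+1)I_d$, we have $\|\phi(z)\|\le\sqrt{T+1}\,\sigma(z)$. By (4), rounding $GR$ changes the middle term by at most $2\rho\sqrt d\,\|\phi(z)\|\le0.36\,\sigma(z)$. Thus $s_H(z)\in[\sigma(z),3\sigma(z)]$, and so $s(z)=s_H(z)$.

Each fixed state therefore lies in $B$ with conditional probability at most $2|\mathcal U|e^{-\Lambda}$. By Fubini's theorem,
$$
Z=\sum_t\big(1_B(x_t^+)+\mathbb P(B\mid z_t)\big)
$$
has mean at most $4T|\mathcal U|e^{-\Lambda}\le\delta/3$. Let $\mathcal E$ be the event that (8) holds and $Z<1$. Markov's inequality gives $\Pr(\mathcal E)\ge1-\delta$.

*Step 3: the error bound.* Work on $\mathcal E$ and let $f\in\mathcal F$. Replacing $s$ by $s_H$ in its description gives a function $f'\in\mathcal F'$ with $|f-f'|\le1_B$. Since $\|\phi_t\|_{V^{-1}}\le1$, we get $\|S(f)-S(f')\|_{V^{-1}}\le Z<1$.

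By (1), the unrounded estimate differs from $\theta_f$ by $V^{-1}(S(f)-\theta_f)$. Adding the rounding error from (4) gives
$$
\|\hat\theta(f)-\theta_f\|_V\le\sqrt{28d}\,\Lambda+1+\sqrt d+0.18\le\beta .
$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 1 (Uniform two-sided operator guarantee).** On $\mathcal E$, the following hold simultaneously for all $N\ge1$, all $\Omega\in\mathcal O$ and all levels $k$.

(a) The greedy policy $\Pi$ of (5) satisfies $p^\Omega_\Pi\ge\tilde p_0$. In particular, $\widetilde{\mathcal Q}_k(\Omega)\subseteq\mathcal Q^N_\epsilon(\Omega)$.

(b) For every set $\Omega'\subseteq\Omega$, not necessarily in $\mathcal O$, and every policy $\Pi$,
$$
\tilde p_0\ge p^{\Omega'}_\Pi-b\,w^{\Omega'}_\Pi .
$$

(c) If $\Omega'\in\mathcal O$, $\Omega'\subseteq\Omega$, and $k'>k$ is a level, then $C_{k'}(\Omega')\subseteq C_k(\Omega)$.

*Proof.* Since $\Omega\in\mathcal O$, every $\tilde p_j$ belongs to $\mathcal F$. Lemma 1 and $\sigma\le s$ give
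$$
\mathbb P\tilde p_{j+1}-(2k+2)\beta s\ \le\ \ell_j\ \le\ \mathbb P\tilde p_{j+1}-2k\beta s. \tag{9}
$$

(a) By (9) and $\mathbb P\tilde p_{j+1}\ge0$, we have $\operatorname{sat}(\ell_j)\le\mathbb P\tilde p_{j+1}$. Thus the greedy policy satisfies
$$
\tilde p_j(x)\le1_\Omega(x)\,\mathbb P\tilde p_{j+1}(x,\mu_j(x)).
$$
Iterating this inequality and using $\tilde p_N=1_\Omega$ gives the claim.

(b) Define $W_N=1_{\Omega'}$ and
$$
W_j(x)=1_{\Omega'}(x)\,(\mathbb PW_{j+1}-b\sigma)(x,\mu_j(x)).
$$
Then $W_j\le1$ and $W_0=p^{\Omega'}_\Pi-bw^{\Omega'}_\Pi$. We show that $W_j\le\tilde p_j$ by backward induction. This is clear for $j=N$, and for every $j$ at states outside $\Omega'$. For $x\in\Omega'$, the induction hypothesis, (9), and $(2k+2)\beta s\le b\sigma$ give
$$
W_j(x)\le\min\{1,\ell_j(x,\mu_j(x))\}\le\tilde p_j(x).
$$

(c) Use primes for the recursion with $(\Omega',k')$. We have $\tilde p'_N\le\tilde p_N$. If $\tilde p'_{j+1}\le\tilde p_{j+1}$, then (9), applied to both recursions, gives
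$$
\ell'_j\le\mathbb P\tilde p'_{j+1}-2k'\beta s\le\mathbb P\tilde p_{j+1}-(2k+2)\beta s\le\ell_j .
$$
Hence $\tilde p'_j\le\tilde p_j$. At $j=0$ we obtain $\ell'_0\le\ell_0$ on all of $\mathcal X\times\mathcal U$, which proves the inclusion. ∎

Any prescribed reference set can take the place of $\mathcal X_S$ in this construction. Part (a) therefore gives the conclusion of [1, Theorem 1] without independent datasets.

**Remark 1 (Inputs fixed in advance).** If $z_1,\dots,z_T$ are deterministic, one may take $s=\sigma$ and delete $|\mathcal U|$ from $\Lambda$. The class $\mathcal F$ is then deterministic, so Step 1 applies to it directly and Step 2 is unnecessary. Theorems 1 and 2 and Corollary 1 below hold with this choice.

**Remark 2 (Not every fixed point is safe).** Some restriction on the reference sets is necessary. Let $d=1$ and $\phi\equiv1$, and let $\mathbb P$ be uniform on $\mathcal X_S=[0,1]$. For large $T$, the finite set of recorded successors is a fixed point of $\widetilde{\mathcal Q}_0$. The true system leaves this set in one step almost surely.

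### B. A near-maximal PCIS without a lattice or certification data

Let $k_m$ be the largest integer $k$ such that $2^k$ divides $m$.

> **Algorithm 1: Fixed-point search with dyadic penalty levels**
>
> 1. Set $\Omega_0=\mathcal X_S$.
> 2. For $m=1,2,\dots$, run (5) with reference set $\Omega_{m-1}$ and level $k_m$. Set $K_m=C_{k_m}(\Omega_{m-1})$ and $\Omega_m=\Omega_{m-1}\cap K_m$.
> 3. Stop at the first $m=M$ for which $1_{\Omega_m}(x_t^+)=1_{\Omega_{m-1}}(x_t^+)$ for all $t\le T$.
> 4. Return $\widehat\Omega=\Omega_M$ and the greedy policy $\widehat\Pi$ of the last recursion.

Cuts are stored through their coefficients. During the search, all functions are evaluated only at the recorded successors.

**Theorem 2 (Synthesis from a single dataset).** Let Assumptions 1 and 2 hold. Algorithm 1 stops with $M\le T+1$. Apart from evaluating features and membership in $\mathcal X_S$ on the data, it uses
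$$
O\big(NT^2d|\mathcal U|+d(d+L)(d+T|\mathcal U|)\big)
$$
arithmetic operations. On $\mathcal E$, and hence with probability at least $\eta$, the following hold.

(a) The set $\widehat\Omega$ is the intersection of $\mathcal X_S$ with at most $J$ cuts.

(b) The pair $(\widehat\Omega,\widehat\Pi)$ satisfies (2). In particular, $\widehat\Omega$ is an $(N,\epsilon)$-PCIS.

(c) The set $\widehat\Omega$ contains every $\Omega'\subseteq\mathcal X_S$ such that each $x\in\Omega'$ admits a policy $\Pi$ with
$$
p^{\Omega'}_\Pi(x)-b\,w^{\Omega'}_\Pi(x)\ge1-\epsilon. \tag{10}
$$

*Proof.* Every iteration except the last removes a recorded successor. Thus $M\le T+1$, and all levels used satisfy $k_m\le J-1$.

Computing $R$, $H$, the vectors $V^{-1}\phi_t$ and the numbers $s(x_t^+,u)$ accounts for the second term of the operation count. After this, each of the $NM$ stages costs $O(Td|\mathcal U|)$. For the rest of the proof, work on $\mathcal E$.

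(a) We show by induction that $\Omega_m\in\mathcal O$ for all $m\le M$. This holds for $m=0$. Suppose that $\Omega_0,\dots,\Omega_{m-1}\in\mathcal O$. These sets are nested, so Theorem 1(c) gives
$$
K_{i'}\subseteq K_i\qquad\text{whenever }1\le i<i'\le m\text{ and }k_{i'}>k_i. \tag{11}
$$
Call $i\in\{1,\dots,m\}$ *active* if no $i'\in\{i+1,\dots,m\}$ has $k_{i'}>k_i$. For example, the active indices for $m=13$ are $8$, $12$ and $13$.

If $i$ is not active, choose $i'$ with the largest level in $\{i+1,\dots,m\}$. Then $i'$ is active, and $K_{i'}\subseteq K_i$ by (11). Consequently,
$$
\Omega_m=\mathcal X_S\cap\bigcap_{i\le m}K_i=\mathcal X_S\cap\bigcap_{i\text{ active}}K_i .
$$
Between two odd multiples of $2^k$ there is a multiple of $2^{k+1}$. Distinct active indices therefore have distinct levels, so there are at most $J$ of them. This proves $\Omega_m\in\mathcal O$.

(b) By backward induction, the coefficient vectors in (5) depend on the reference set only through the values $1_\Omega(x_t^+)$. By the stopping rule, the recursions for $(\Omega_M,k_M)$ and $(\Omega_{M-1},k_M)$ thus have the same functions $\ell_j$ on all of $\mathcal X\times\mathcal U$. They have the same greedy policy, and
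$$
\widetilde{\mathcal Q}_{k_M}(\Omega_M)=\Omega_M\cap K_M=\Omega_M .
$$
Since $\Omega_M\in\mathcal O$, Theorem 1(a) gives (2).

(c) We have $\Omega'\subseteq\Omega_0$. Suppose that $\Omega'\subseteq\Omega_{m-1}$. Since $\Omega_{m-1}\in\mathcal O$, Theorem 1(b) and (10) show that $\tilde p_0\ge1-\epsilon$ on $\Omega'$ in iteration $m$. Hence $\Omega'\subseteq\Omega_m$. ∎

Part (b) needs no coverage assumption. Part (c) needs coverage only along the trajectories that witness the invariance of $\Omega'$.

**Corollary 1 (Margin and sample size).** On $\mathcal E$, the inclusions (3) hold for every $\gamma\in(0,\epsilon)$ such that
$$
\sigma(z)\le\frac{\gamma}{63\Lambda^2N\sqrt d}\qquad\text{for all }z\in\mathcal X^*_{\epsilon-\gamma}\times\mathcal U. \tag{12}
$$
In particular, if $\sigma^2\le\kappa/T$ on this set, it suffices that $T\ge63^2\Lambda^4\,d\kappa N^2/\gamma^2$.

*Proof.* Take $\Omega'=\mathcal X^*_{\epsilon-\gamma}$. Condition (12) gives $bw^{\Omega'}_\Pi\le\gamma$ for every policy, so (10) holds. The second inclusion follows from Theorem 2(b) and the maximality of $\mathcal X^*_\epsilon$. ∎

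For comparison, suppose that $T$ transitions are spread over the $N$ independent datasets of [1], each with the same coverage constant $\kappa$. With the standard multiplier of order $\sqrt d$, the corresponding bound on the total penalty has order $N^{3/2}\sqrt{d\kappa/T}$. It falls below $\gamma$ at $T$ of order $d\kappa N^3/\gamma^2$, and this pays for one operator evaluation. Corollary 1 saves a factor $N$, up to logarithms, and covers the entire search and its certification.

### C. Optimality of the margin

A *procedure* is any possibly randomized map from the data to a set and a policy. It may know the model family and the data-collection rule. The next theorem shows that no procedure is reliable when (12) is weakened to
$$
\sigma(z)\le\frac{516\,\gamma}{N\sqrt d}\qquad\text{for all }z\in\mathcal X\times\mathcal U. \tag{13}
$$

**Theorem 3 (Lower bounds).** Let $d\ge4$, $N\ge1$, $0<\epsilon\le\frac12$ and $0<\gamma\le\epsilon/8$. For each case below, there are a family of finite MDPs satisfying Assumption 1, with common $\mathcal X,\mathcal X_S,\mathcal U,\phi$, and a rule collecting $T=\Theta(d^2N^2/\gamma^2)$ transitions under Assumption 2. Every procedure fails on some member of the family, in the following sense.

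(a) *Adaptive inputs, $|\mathcal U|=1$.* With probability at least $\frac12(1-e^{-(d-3)/512})$, condition (13) holds and the output violates (3).

(b) *Deterministic inputs, $|\mathcal U|=2^{d-3}$.* Condition (13) holds surely. With probability greater than $\frac14$, the output violates (2) or (3).

The proof is in the Appendix. Part (a) matches Corollary 1 up to logarithmic factors. Part (b) matches it in the form of Remark 1, where $\Lambda$ does not involve $|\mathcal U|$.

These examples satisfy $T\sigma^2=O(d)$ whenever (13) holds. Appending transitions from a state whose law is the same in all models increases $T$, reveals nothing, and cannot increase $\sigma$. The sample size $d\kappa N^2/\gamma^2$ is therefore also sharp up to logarithms, for every $\kappa$ above a constant multiple of $d$.

### D. Set-valued safe action maps

As noted in [1, Remark 1], the thresholded action sets of that paper are not guaranteed to compose across stages. A risk budget, in the spirit of [15], gives action sets that do.

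Let $\ell_j$ and $\tilde p_j$ come from (5) with $(\widehat\Omega,k_M)$. For $x\in\widehat\Omega$ and $\tau\ge0$, define
$$
c_j(x,u)=\tilde p_j(x)-\operatorname{sat}(\ell_j(x,u)),\qquad \mu^S_j(x,\tau)=\{u:c_j(x,u)\le\tau\}.
$$
Starting from $x_0\in\widehat\Omega$, set $\tau_0=\tilde p_0(x_0)-(1-\epsilon)\ge0$ and $\tau_{j+1}=\tau_j-c_j(x_j,u_j)$.

**Corollary 2 (Composable safe actions).** The sets $\mu_j^S(x,\tau)$ are nonempty. Consider any rule, possibly randomized and history-dependent, that chooses $u_j\in\mu^S_j(x_j,\tau_j)$ until the state leaves $\widehat\Omega$. On $\mathcal E$, this rule keeps $x_0,\dots,x_N$ in $\widehat\Omega$ with probability at least $1-\epsilon$.

*Proof.* The greedy action has cost zero, which proves nonemptiness. Let $I_j=1\{x_0,\dots,x_j\in\widehat\Omega\}$. The function $\tilde p_{j+1}$ vanishes outside $\widehat\Omega$, and $\mathbb P\tilde p_{j+1}\ge\operatorname{sat}(\ell_j)$ by (9). Therefore
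$$
\mathbb E[I_{j+1}\tilde p_{j+1}(x_{j+1})]\ge\mathbb E[I_j\tilde p_j(x_j)]-\mathbb E[I_jc_j(x_j,u_j)].
$$
Sum over $j$ and use $\sum_jI_jc_j(x_j,u_j)\le\tau_0$. This gives $\mathbb E I_N\ge\tilde p_0(x_0)-\tau_0=1-\epsilon$. ∎

## IV. Application to Shielded Reinforcement Learning

The shielding architecture of [1] keeps one data stream for growing the set and another for certifying it. By Theorem 2, the second stream can be dropped.

> **Algorithm 2: Shielding with one data stream**
>
> 1. Start with a list containing a known $(N,\epsilon)$-PCIS and its safe action maps.
> 2. Begin an $N$-step rollout in a set on the list. Filter the learner's proposals through the action maps of that set, and reset if the state leaves it. Record every transition.
> 3. Whenever an update is wanted and new data have arrived, run Algorithm 1 on all $T$ transitions recorded so far. Use a fresh sign matrix and $\delta=(1-\eta)/(T(T+1))$. Add the output and its action maps to the list.
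> 4. Return to step 2. The current shield set is the union of the list.

The learner may train on all recorded transitions, and the update times may depend on the data.

**Corollary 3 (Validity at all updates).** With probability at least $\eta$, the following hold at all updates simultaneously. The shield set is an $(N,\epsilon)$-PCIS and never shrinks. It contains every set that has satisfied (10) at some update so far. Every action map added to the list has the guarantee of Corollary 2.

*Proof.* For the analysis, draw a sign matrix after every transition, whether or not it is used, and include it in the filtration from then on. Assumption 2 holds, and the $T$-th matrix is independent of the first $T$ transitions.

Lemma 1 thus gives, for each $T$, an event that fails with probability at most $(1-\eta)/(T(T+1))$. These bounds sum to $1-\eta$. On the intersection of the events, Theorem 2 and Corollary 2 apply to every update. A finite union of PCISs is a PCIS, because $p^\Omega_\Pi$ is monotone in $\Omega$ and Definition 1 lets the policy depend on the initial state. ∎

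## V. Conclusion and Future Directions

One adaptively collected dataset suffices to compute and certify a nearly maximal PCIS of a linear MDP in polynomial time. The margin is optimal up to logarithms. It has the same order as the worst-case error of a single operator evaluation, so the whole fixed-point search has only a logarithmic statistical cost.

The constants are conservative, and we have not tested the method numerically. We do not know whether a constant penalty level would also be safe with a multiplier $\widetilde O(\sqrt d)$.

The lower bounds concern the worst dataset of a given coverage. They leave room for better rates with nonadaptive inputs and few actions, or when the learner chooses its own simulator queries. In the last setting, variance-weighted regression improves the horizon dependence for reward maximization [18]. Combining it with the dyadic schedule is a natural next problem.

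## References

[1] K. Hashimoto, S. Kimura, K. Serizawa, J. Ikemoto, Y. Gao, and K. Cai, "Data-driven synthesis of probabilistic controlled invariant sets for linear MDPs," arXiv:2604.02727, 2026.

[2] Y. Gao, K. H. Johansson, and L. Xie, "Computing probabilistic controlled invariant sets," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[3] P. Griffioen, B. Zhong, M. Arcak, M. Zamani, and M. Caccamo, "Data-driven controlled invariant sets for Gaussian process state space models," arXiv preprint, 2024.

[4] T. Wu, C.-H. L. Ong, and B. Xue, "PAC infinite-time safety guarantees for stochastic systems with unknown probabilistic distributions," arXiv:2611.28676, 2026.

[5] E. Hamel-De le Court, T. Badings, A. Abate, F. Belardinelli, and F. Fabiano, "Robust shielding for safe reinforcement learning," arXiv:2606.00270, 2026.

[6] C. Lu and H. Yi, "Learning chance-constrained MDPs with Bellman distributional certificates," arXiv:2609.30856, 2026.

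[7] Y. Jin, Z. Yang, and Z. Wang, "Is pessimism provably efficient for offline RL?" *ICML*, 2021.

[8] C. Jin, Z. Yang, Z. Wang, and M. I. Jordan, "Provably efficient reinforcement learning with linear function approximation," *COLT*, 2020.

[9] W. Xiong, H. Zhong, C. Shi, C. Shen, L. Wang, and T. Zhang, "Nearly minimax optimal offline reinforcement learning with linear function approximation: Single-agent MDP and Markov game," *ICLR*, 2023.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," *NeurIPS*, 2015.

[11] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, 1980.

[12] J. T. Ash, C. Zhang, S. Goel, A. Krishnamurthy, and S. Kakade, "Anti-concentrated confidence bonuses for scalable exploration," *ICLR*, 2022.

[13] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright, "Near-optimal inference in adaptive linear regression," arXiv:2107.02266.

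[14] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," *COLT*, 2023.

[15] E. Hamel-De le Court, F. Belardinelli, and A. W. Goodall, "Probabilistic shielding for safe reinforcement learning," arXiv:2503.07671, 2025.

[16] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[17] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *J. Comput. Syst. Sci.*, vol. 66, 2003.

[18] T. Kitamura et al., "Regularization and variance-weighted regression achieves minimax optimality in linear MDPs: Theory and practice," *ICML*, 2023.

## Appendix: Proof of Theorem 3

### A. Common construction

Put $h=d-3$, $\Delta=2\gamma/N\le\frac18$ and $r=\lceil h/\Delta^2\rceil$. Define $q$ by $(1-q)^N=1-\epsilon+\gamma$. By Bernoulli's inequality,
$$
3.5\Delta\le(\epsilon-\gamma)/N\le q\le\tfrac12 .
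$$
If $\lambda_0,\dots,\lambda_{N-1}\in[0,1-q]$ have average at least $\Delta$, then
$$
\prod_j(1-q-\lambda_j)\le(1-q)^Ne^{-2\gamma}<1-\epsilon, \tag{14}
$$
because $(1-\epsilon)e^{2\gamma}>1-\epsilon+\gamma$.

Every transition leads either to a safe state $\star$ or to the only unsafe state $\dagger$. The remaining states are reached by resets. A state-action pair has *type* $(p,\omega)$ if its feature vector is
$$
\phi=(1-p,\ p,\ 2\omega)\in\mathbb R^d .
$$
Here $p\in[0,1]$, and $\omega\in\mathbb R^{h+1}$ has coordinates indexed by $0,\dots,h$, with standard basis $e_0,\dots,e_h$. We have $\|\phi\|\le1$ exactly when
$$
2\|\omega\|^2\le p(1-p). \tag{15}
$$
A model is indexed by $v\in[-1,1]^{h+1}$. Its measures are the point masses $\delta_\star$ and $\delta_\dagger$, followed by $\frac12v_i(\delta_\dagger-\delta_\star)$ for $i=0,\dots,h$. All have total variation norm at most $1$. A pair of type $(p,\omega)$ moves to $\dagger$ with probability $p+\omega^\top v$.

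The state $\dagger$ has type $(1,0)$. There are two calibration states, of types $(0,0)$ and $(1,0)$, and each is sampled $rh$ times. Their outcomes do not depend on $v$.

To verify (13), we use
$$
\sigma(z)\le\sup\Big\{|\phi(z)^\top y|:\ \sum_t(\phi_t^\top y)^2\le1\Big\}.
$$
Fix a feasible $y$, and write $\phi^\top y=(1-p)y_1+py_2+\omega^\top\zeta$, where $\zeta$ is twice the last $h+1$ coordinates of $y$. The calibration samples and the choice of $r$ give
$$
|y_1|,|y_2|\le(rh)^{-1/2}\le r^{-1/2}\le\Delta/\sqrt h. \tag{16}
$$
Since $h\ge d/4$, it suffices to prove $|\phi(z)^\top y|\le129\Delta/\sqrt h$ for all $z$. For $\dagger$ and the calibration states, this follows from (16).

### B. Adaptive inputs

Let $\alpha=(32r)^{-1/2}$. Give $\star$ the type $(q,\Delta e_0)$. For $i\in\{1,\dots,h\}$ and $a\in[-1,1]$, the probe state $(i,a)$ has type $(\frac12,\alpha(e_i-ae_0))$. These types satisfy (15), and all transition probabilities lie in $[0,1]$.

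For each $i$, collect a block of $2r$ transitions as follows. Start with $a_0=0$. At step $t=0,\dots,2r-1$, sample the probe $(i,a_t)$. Set $\xi_t=1$ if the successor is $\dagger$ and $\xi_t=-1$ otherwise, and update
$$
a_{t+1}=a_t+2\alpha\xi_t(1-a_t^2). \tag{17}
$$
Since $4\alpha\le1$, this update preserves $[-1,1]$. Only finitely many probes can occur, and we include only those in $\mathcal X$. In total, $T=4rh$.

*The data cannot separate two hypotheses.* Under the null hypothesis, $v=0$. Under the alternative, $v_0=1$ and $v_1,\dots,v_h$ are independent uniform signs. Under the null, all outcomes $\xi_t$ are independent uniform signs. We claim that the same is true under the alternative, after averaging over $v$.

In block $i$, suppose that $a_t$ is the conditional mean of $v_i$ given the past. This is true at $t=0$, since earlier blocks do not involve $v_i$. Given $v$ and the past, the outcome $\xi$ has probability $\frac12+\alpha\xi(v_i-a_t)$. Its probability given only the past is therefore $\frac12$. By Bayes' rule, the new conditional mean is
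$$
\mathbb E\big[v_i\big(1+2\alpha\xi(v_i-a_t)\big)\mid\text{past}\big]=a_t+2\alpha\xi(1-a_t^2),
$$
which agrees with (17). The claim follows by induction. The full dataset thus has the same law under both hypotheses.

*Coverage.* Under this common law, the blocks are independent, and $(a_t)$ is a martingale within each block. For $t\le2r$ we have $\mathbb Ea_t^2\le4\alpha^2t\le\frac14$, so $\mathbb E(1-a_t^2)^2\ge\frac12$. The statistic of block $i$ given by
$$
Y_i=\frac1r\sum_{t=0}^{r-1}(a_{t+r}-a_t)^2\in[0,4]
$$
therefore has mean at least $4\alpha^2r\cdot\frac12=\frac1{16}$. By the multiplicative Chernoff bound applied to $Y_i/4$, the event $A=\{\sum_iY_i\ge h/32\}$ has probability at least $1-e^{-h/512}$.

Within a block, the values of $\phi^\top y$ at steps $t$ and $t+r$ differ by $\alpha\zeta_0(a_{t+r}-a_t)$. The sum of their squares is at least half the square of this difference. On $A$, it follows that
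$$
1\ge\tfrac12\alpha^2r\,\zeta_0^2\sum_iY_i\ge\frac{h\zeta_0^2}{2048},
$$
so $|\zeta_0|\le46/\sqrt h$. Together with (16), this gives $|\phi^\top y|\le47\Delta/\sqrt h$ at $\star$.

In block $i$, some visited probe has $|\phi^\top y|\le(2r)^{-1/2}$. The value at any other probe $(i,a)$ differs from it by at most $2\alpha|\zeta_0|\le17/\sqrt r$. Thus $|\phi^\top y|\le18\Delta/\sqrt h$ at every probe, and (13) holds on $A$.

*Failure.* Under the null, $\{\star\}$ is an $(N,\epsilon-\gamma)$-PCIS, so (3) requires $\star\in\widehat\Omega$. In every alternative model, $\star$ moves to $\dagger$ with probability $q+\Delta$. By (14), it belongs to no $(N,\epsilon)$-PCIS, so (3) requires $\star\notin\widehat\Omega$.

Under the common law, one of the events $A\cap\{\star\notin\widehat\Omega\}$ and $A\cap\{\star\in\widehat\Omega\}$ has probability at least $\Pr(A)/2$. In the first case, the null model proves (a). In the second, some alternative model does.

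### C. Deterministic inputs

Now let $\alpha=1/(32\sqrt r)$. Actions $u$ and model indices $v$ both range over $\{0\}\times\{-1,1\}^h$. For $i=1,\dots,h$, probe $i$ has type $(\frac12,\alpha e_i)$ under every action and is sampled $r$ times. Thus $T=3rh$.

The pair $(\star,u)$ has type $(q+2\Delta,\,-2\Delta u/h)$. It satisfies (15), because $q+2\Delta\in[5.5\Delta,\frac34]$ and $2\|\omega\|^2\le8\Delta^2\le\Delta$. The probes also satisfy (15). The pair $(\star,u)$ moves to $\dagger$ with probability
$$
q+4\Delta D(u,v)\in[0,1],
$$
where $D(u,v)$ is the fraction of the coordinates $1,\dots,h$ on which $u$ and $v$ differ.

*Coverage.* The probe values $g_i=(y_1+y_2)/2+\alpha\zeta_i$ satisfy $r\sum_ig_i^2\le1$. Hence $|g_i|\le r^{-1/2}\le\Delta/\sqrt h$ and $h^{-1}\sum_i|g_i|\le(rh)^{-1/2}$. By (16),
$$
\frac1h\sum_{i=1}^h|\zeta_i|\le\frac{2}{\alpha\sqrt{rh}}=\frac{64}{\sqrt h}.
$$
Therefore $|\phi(\star,u)^\top y|\le129\Delta/\sqrt h$ for every $u$, which proves (13).

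*Failure.* Draw $v$ uniformly, and let $\pi$ be the probability that the output satisfies both (2) and (3). The action $u=v$ makes $\{\star\}$ an $(N,\epsilon-\gamma)$-PCIS, so a successful output contains $\star$ and excludes $\dagger$.

Let $u^{(0)},\dots,u^{(N-1)}$ be the actions of the returned policy at $\star$. By (2) and (14), success implies that the average of $D(u^{(j)},v)$ over $j$ is less than $\frac14$. Set $\hat v=u^{(j)}$ for a uniformly random $j$. Then
$$
\mathbb E\,D(\hat v,v)\le\frac\pi4+(1-\pi). \tag{18}
$$

We finish with Assouad's coordinatewise argument. Only the $r$ samples of probe $i$ carry information about $v_i$. The Kullback–Leibler divergence between their two possible laws is at most
$$
r\,\frac{(2\alpha)^2}{\frac14-\alpha^2}<0.02 .
$$
By Pinsker's inequality, the total variation distance between these laws is at most $0.1$. Every estimate of $v_i$ is therefore wrong with probability at least $0.45$, and so $\mathbb E\,D(\hat v,v)\ge0.45$. With (18), this gives $\pi\le\frac{11}{15}<\frac34$. Some $v$ thus has failure probability greater than $\frac14$, which proves (b). ∎
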